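# Sharp Error Inflation of Student Intervals in Multistage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A normal sample with unknown mean and variance is inspected at predetermined sample sizes. Sampling stops when Student's interval of nominal error $\alpha$ has half-width at most $\varepsilon$. For $s$ inspections, Chen's inclusion principle bounds the probability of stopping with a wrong interval by $s\alpha$. We determine how far the factor $s$ can be reduced, in the worst case over the variance and the sample sizes.

Let $L=\ln(1/\alpha)$. If the sample mean $\pm\varepsilon$ is reported, the factor is at most $2\sqrt{s/\pi}+C$ for every $\alpha$, with an absolute constant $C$. It is asymptotic to $2\sqrt{\min\{s,4L/\ln L\}/\pi}$ as $s\to\infty$ and $\alpha\to0$.

If Student's interval itself is reported and $\alpha\to0$, the factor $s$ is asymptotically attained whenever $s=o(L^{2/3})$. With unlimited inspections, the worst factor is asymptotic to $\Gamma(1/6)L^{2/3}/(2\sqrt\pi)$. If every sample size from $n_1\sim bL$ onward is inspected, with $b>0$, the worst factor tends to $e^{2/b}$.

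## 1 Introduction

A common way to estimate a mean with prescribed precision is to sample until the usual confidence interval is short enough. For a normal population with unknown variance $\sigma^2$, that interval is Student's. Its error probability is exactly $\alpha$ at each fixed sample size. The stopping rule, however, favors samples that underestimate $\sigma$, so the error probability at termination can be larger.

Chen [1] treats such rules within a general framework of multistage estimation. His inclusion principle permits termination only when a fixed-sample confidence interval lies inside the interval to be reported. A union bound then limits the error over $s$ stages to $s\alpha$. He applies this bound to the normal mean in [1, Section 12.1] and to bounded-width intervals in [1, Section 14]. Regarding it as conservative, he writes $\alpha=2\zeta\delta$ and searches numerically for the largest $\zeta$ that keeps the error below a prescribed $\delta$. This leaves open how conservative the factor $s$ is, and whether a constant could replace it.

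The normal problem has a long history. Stein [2] obtained guaranteed coverage with two stages. Ray [3] and Starr [4] studied sequential rules and computed their coverage, and Chow and Robbins [5] proved asymptotic validity as $\varepsilon/\sigma\to0$. Simons [6] showed that the nominal coverage can be guaranteed at a bounded cost in observations, the bound depending on $\alpha$. Woodroofe [7] gave second-order expansions as $\varepsilon/\sigma\to0$ with $\alpha$ fixed. Singham and Schruben [8] mapped the finite-sample loss of coverage numerically. Confidence sequences for a normal mean [9, 10] remain valid under every stopping rule, but use wider intervals.

To our knowledge, none of this work determines the order of the worst-case error in $s$ or in $\alpha$. We find both the orders and the leading constants. With unlimited stages, the worst case is asymptotically attained at $\sigma=\varepsilon$, which expansions for small $\varepsilon/\sigma$ do not reach. Call the ratio of the true error probability to $\alpha$ the *inflation factor*, and put $L=\ln(1/\alpha)$. For normal observations, predetermined sample sizes and the same $\alpha$ at all stages, our results are the following.

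**(I)** For the interval $\overline X\pm\varepsilon$, the factor $s$ can be replaced by $2\sqrt{s/\pi}+C$ at every confidence level, and the coefficient $2/\sqrt\pi$ is best possible. With unlimited stages, the worst factor is asymptotic to $4\sqrt{L/(\pi\ln L)}$ as $\alpha\to0$.

**(II)** For the stopped Student interval, no bound independent of $\alpha$ can improve on $s$. With unlimited stages, the worst factor over all variances and all choices of sample sizes is asymptotic to $(1.570\ldots)L^{2/3}$ as $\alpha\to0$.

**(III)** Suppose that every sample size is inspected, Student's interval is reported, and $\alpha\to0$. The factor has an explicit finite limit if $\sigma>\varepsilon$. It has order $L^{2/3}$ if $\sigma=\varepsilon$ and order $L^{1/2}$ if $\sigma<\varepsilon$.

**(IV)** If the inspections in (III) begin at $n_1\sim bL$, with $b>0$, the worst factor tends to $e^{2/b}$.

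Section 2 defines the sampling schemes and gives a representation of their errors. Section 3 treats the absolute error criterion, Section 4 treats bounded-width intervals, and Section 5 concludes. All proofs are in the appendices.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and define $z$ by $2\Phi(-z)=\alpha$. Recall that $z^2=2L-O(\ln L)$ as $\alpha\to0$. The variables $Z$, $\mathcal E$, $U$ and $\chi_n^2$ are standard normal, standard exponential, uniform on $(0,1)$, and chi-square with $n$ degrees of freedom. The symbol $\preceq$ denotes stochastic order, and $\sim$ means that a ratio tends to $1$. The positive constants $c$ and $C$ may change from line to line, and are absolute unless stated otherwise.

## 2 General Theory

### 2.1 Structure of the Sampling Schemes

Let $X_1,X_2,\dots$ be i.i.d. normal variables with mean $\mu$ and variance $\sigma^2$. Let $\overline X_n$ and $S_n^2$ be the mean and the unbiased variance estimate of the first $n$ observations. Let $t_n$ be the two-sided critical value of level $\alpha$ for Student's distribution with $n-1$ degrees of freedom. Student's interval has half-width
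$$h_n=t_nS_n/\sqrt n .$$

A *design* is a finite or infinite set of integers $\mathcal N=\{n_1<n_2<\cdots\}$ with $n_1\ge2$, whose elements we call stages. It is *fully sequential* if $\mathcal N=\{n_1,n_1+1,\dots\}$. The sample number is
$$\mathbf n=\min\{n\in\mathcal N:h_n\le\varepsilon\},$$
with $\mathbf n=\infty$ if no stage qualifies. The inflation factors of the fixed-width and bounded-width intervals are
$$I_F=\frac1\alpha\Pr\{\mathbf n<\infty,\ |\overline X_{\mathbf n}-\mu|>\varepsilon\},\qquad I_B=\frac1\alpha\Pr\{\mathbf n<\infty,\ |\overline X_{\mathbf n}-\mu|>h_{\mathbf n}\}.$$
They depend only on $\mathcal N$, $\alpha$ and $r=\varepsilon/\sigma$. For a design with $s$ stages, the union bound gives $I_F\le I_B\le s$.

An infinite design terminates almost surely, since $h_n\to0$. A finite design can be completed by a Stein stage, as in [1, Section 12.1]: if $h_{n_\ell}>\varepsilon$ for all $\ell\le s$, enlarge the sample to $\lceil t_{n_s}^2S_{n_s}^2/\varepsilon^2\rceil$ observations and report $\overline X\pm\varepsilon$. Stein's procedure with pilot size $n_s$ has error at most $\alpha$ [2]. The completion therefore adds between $0$ and $1$ to either factor.

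### 2.2 Conditioning on a Miss

We condition on the event that Student's interval misses $\mu$ at stage $n$, and ask whether sampling stops exactly there. Looking backward from a given stage is a standard device of nonlinear renewal theory [11]. Here it leads to three independent variables. Put
$$a_n=\ln\Big(1+\frac{t_n^2}{n-1}\Big),\qquad g_n=\ln r^2-\ln(1-e^{-a_n}).$$

**Theorem 1.** *For $n\in\mathcal N$, let $G_n$, $D_n$ and $J_n$ be independent variables such that*

- *$ne^{G_n}$ has the law of $\chi_n^2$;*
- *$D_n$ has density proportional to $e^{-(n-1)v/2}(1-e^{-a_n-v})^{-1/2}$ on $v>0$;*
- *$J_n$ has the law of $\min\{\ln(h_k^2/h_n^2):k\in\mathcal N,\ k<n\}$, with $J_{n_1}=\infty$.*

*Then $I_B=\sum_{n\in\mathcal N}p_n$ and $I_F=\sum_{n\in\mathcal N}q_n$, where the contributions $p_n$ and $q_n$ of the event $\{\mathbf n=n\}$ satisfy*
$$p_n=\Pr\{g_n-J_n<G_n-D_n\le g_n\},\tag{1}$$
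$$\Pr\{g_n<G_n\le g_n+D_n,\ J_n>D_n\}\le q_n\le\Pr\Big\{g_n-\frac{D_n}{e^{a_n}-1}\le G_n\le g_n+D_n\Big\}.\tag{2}$$

The proof is in Appendix B.

The following informal picture may help in reading the proofs. For $n$ much smaller than $L$, the number $g_n$ is nearly $\ln r^2$, while $G_n$ fluctuates around $0$ on the scale $n^{-1/2}$. At $r=1$, many stages are therefore critical at once. The window in (2) has length of order $1/n$, which suggests terms of order $n^{-1/2}$. For consecutive sample sizes, the window in (1) has length about $2L/n^2$, which suggests terms of order $\min\{1,Ln^{-3/2}\}$.

## 3 Control of Absolute Error

Let $d$ be a positive integer and let $s\in\{1,2,\dots,\infty\}$. Define $K_F(s,\alpha,d)$ as the supremum of $I_F$ over all $r>0$ and all designs with at most $s$ stages and increments $n_{\ell+1}-n_\ell\ge d$. The choice $d=1$ imposes no restriction on the increments.

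**Theorem 2.**

*(I) There is an absolute constant $C$ such that, for all $s$, $d$ and $\alpha\in(0,1)$,*
$$K_F(s,\alpha,d)\le2\sqrt{\frac{s}{\pi d}}+C .$$

*(II) Fix $d$. Let $\alpha\to0$ and $s\to\infty$ at arbitrary rates, $s=\infty$ being allowed. Then*
$$K_F(s,\alpha,d)\sim\frac{2}{\sqrt{\pi d}}\sqrt{\min\Big\{s,\ \frac{4L}{d\ln L}\Big\}} .$$
*The design $n_\ell=1+d\ell$, $\ell\le s$, attains this asymptotic value at $\sigma=\varepsilon$.*

The proof is in Appendix C.

Chen's scheme for the normal mean has $s$ odd sample sizes, a final Stein stage, and $\alpha=2\zeta\delta$. Taking $d=2$ and using the last paragraph of Section 2.1, we obtain the sharp form of his bound $2s\zeta\delta$.

**Corollary 1.** *For the scheme of [1, Section 12.1.1] and all $\mu$ and $\sigma$,*
$$\Pr\{|\widehat{\boldsymbol\mu}-\mu|\ge\varepsilon\}\le2\zeta\delta\big(\sqrt{2s/\pi}+C\big).$$
*The supremum of $\Pr\{|\widehat{\boldsymbol\mu}-\mu|\ge\varepsilon\}/(2\zeta\delta)$ over $\zeta\delta\in(0,\frac12)$, $\sigma$ and the odd sample sizes is asymptotic to $\sqrt{2s/\pi}$ as $s\to\infty$.*

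## 4 Bounded-Width Confidence Intervals

### 4.1 The Worst Case over All Designs

Define $K_B(s,\alpha)$ as the supremum of $I_B$ over all $r>0$ and all designs with at most $s$ stages.

**Theorem 3.**

*(I) As $\alpha\to0$,*
$$K_B(\infty,\alpha)\sim\frac{\Gamma(1/6)}{2\sqrt\pi}\,L^{2/3}.$$
*The design $\{2,3,\dots\}$ attains this asymptotic value at $\sigma=\varepsilon$.*

*(II) If $\alpha\to0$ and $s=o(L^{2/3})$, then $K_B(s,\alpha)\sim s$. This includes every fixed $s$.*

*(III) For all $s$ and $\alpha\in(0,1)$,*
$$c\min\{s,(1+L)^{2/3}\}\le K_B(s,\alpha)\le C\min\{s,(1+L)^{2/3}\}.$$

The proof is in Appendix D.

The two reported intervals differ only by the overshoot $\varepsilon-h_{\mathbf n}$. By Theorems 2 and 3, this overshoot changes the order of the worst-case error in both $s$ and $\alpha$.

### 4.2 Asymptotic Analysis for a Given Variance

**Theorem 4.** *Let $\mathcal N=\{2,3,\dots\}$, fix $r=\varepsilon/\sigma$, and let $\alpha\to0$.*

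*(I) If $r<1$, then*
$$I_B\to\frac1{1-r^2}+\sum_{n=2}^\infty\Pr\{\chi_n^2\,U^{2/(n-1)}\le nr^2\}<\infty,$$
*where $U$ is independent of $\chi_n^2$.*

*(II) If $r>1$, then $I_B\sim\sqrt{L/\ln r}$.*

The proof is in Appendix E. The remaining case $r=1$ is covered by Theorem 3(I).

### 4.3 Choice of the First Sample Size

The unbounded factors above come from stages with $n=o(L)$. The next theorem measures the gain from omitting them.

**Theorem 5.**

*(I) For each $b>0$ there is a constant $C_b$ with the following property. If $n_1\ge1+bL$, then $I_F\le C_b$ for every design, and $I_B\le C_b$ for the fully sequential design. These bounds hold for all $r$ and $\alpha$.*

*(II) Let $\alpha\to0$, $n_1\to\infty$ and $n_1/L\to b\in[0,\infty]$. For the fully sequential design,*
$$\sup_{r>0}I_B\to e^{2/b},$$
*where $e^{2/0}=\infty$ and $e^{2/\infty}=1$. For arbitrary designs starting at $n_1$, $\limsup\sup_{r>0}I_F\le e^{2/b}$.*

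The proof is in Appendix F.

Thus, when $\alpha\to0$ and $n_1\to\infty$, the fully sequential Student interval has worst-case error $(1+o(1))\alpha$ if and only if $n_1/\ln(1/\alpha)\to\infty$.

## 5 Conclusion

For the Student stopping rule, Chen's factor $s$ can be reduced to order $\sqrt s$ for fixed-width intervals, and no further uniformly in $\alpha$. For bounded-width intervals it cannot be reduced at all uniformly in $\alpha$. With unlimited stages, the worst factors have orders $\sqrt{L/\ln L}$ and $L^{2/3}$. For fully sequential sampling, a first stage of order $L$ makes both bounded.

The lower bounds concern this stopping rule, with one nominal level at all stages, rather than all sequential procedures. We have not evaluated the constants $C$, so numerical tuning remains useful at conventional confidence levels.

## Appendix A. Preliminary Results

In the appendices we take $\mu=0$ and $\sigma=1$, so that $\varepsilon=r$. For $2\le k<n$ we write
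$$\nu=n-1,\qquad\kappa=k-1,\qquad j=n-k,\qquad\rho=\ln r^2,\qquad\lambda_n=\sqrt{n/2}.$$

Put $W_n=\nu S_n^2$ and $Z_n=\sqrt n\,\overline X_n$. By Helmert's transformation, $W_n=V_1^2+\dots+V_\nu^2$, where the $V_i$ are i.i.d. standard normal and $Z_n$ is independent of $V_1,\dots,V_\nu$. With $\beta_n=\ln(\nu/t_n^2)=-\ln(e^{a_n}-1)$, we have
$$\ln h_n^2=\ln(W_n/n)-\beta_n,\qquad g_n=\rho+\beta_n+a_n.\tag{3}$$

Let $A_i$ have the law of $\ln(1+T^2/i)$, where $T$ has Student's distribution with $i$ degrees of freedom. Its density is proportional to $e^{-iv/2}(1-e^{-v})^{-1/2}$ on $v>0$, and $\Pr\{A_\nu>a_n\}=\alpha$. The sum of two independent chi-square variables is independent of their ratio. Hence the variables $\ln(W_{i+2}/W_{i+1})$, $i\ge1$, are independent, with the laws of the $A_i$.

Finally, let $\psi(a)=a/(e^a-1)$. This function is decreasing and convex, with $\psi(0)=1$ and $\psi'(0)=-\frac12$.

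### A.1 Student Quantiles

The comparisons with $Z^2$ below are equivalent to bounds of Wallace [12].

**Lemma 1.**

*(i) $Z^2/\nu\preceq A_\nu\preceq2\mathcal E/\nu$ and $A_\nu\preceq Z^2/(\nu-\frac12)$. In particular, $z^2\le\nu a_n\le2L$.*

*(ii) $(\kappa/\nu)^2\le a_n/a_k\le\kappa/\nu$.*

*(iii) $\psi(a_k)\ln(\nu/\kappa)\le g_n-g_k\le2\ln(\nu/\kappa)$, and*
$$\beta_n-\beta_k\ge\max\Big\{\frac{a_nj}{\kappa},\ \ln\frac\nu\kappa+\frac{a_nj}{2\kappa}\Big\}.$$

**Proof.** Divide the density of $A_\nu$ by those of $Z^2/\nu$, $2\mathcal E/\nu$ and $Z^2/(\nu-\frac12)$. The ratios are proportional to
$$\Big(\frac v{1-e^{-v}}\Big)^{1/2},\qquad(1-e^{-v})^{-1/2},\qquad\Big(\frac v{\sinh(v/2)}\Big)^{1/2}.$$
The first increases and the other two decrease. This proves (i).

For $m=1,2$, the logarithmic derivative of the density of $\nu^mA_\nu$ at $w$ is
$$-\frac{\nu^{1-m}}2-\frac{\psi(w/\nu^m)}{2w}.$$
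For $m=1$ it decreases in $\nu$. For $m=2$ its derivative in $\nu\ge1$ is $1/(2\nu^2)+\psi'(w/\nu^2)/\nu^3\ge0$. So $\nu A_\nu$ decreases and $\nu^2A_\nu$ increases in likelihood ratio order. Comparing quantiles gives (ii).

For (iii), use (ii), the inequalities $\max\{0,1-a/2\}\le\psi(a)\le1$, and
$$g_n-g_k=\int_{a_n}^{a_k}\psi(a)\frac{da}a,\qquad\beta_n-\beta_k=\int_{a_n}^{a_k}\big(a+\psi(a)\big)\frac{da}a=\int_{a_n}^{a_k}e^a\psi(a)\frac{da}a.\tag{4}$$
$\square$

### A.2 Densities

Let $Y_n=G_n-D_n$. Denote the densities of $G_n$ and $Y_n$ by $f_n$ and $f_n^*$.

**Lemma 2.**

*(i) $D_n\preceq2\mathcal E/\nu$. As $a_n\to\infty$, the law of $\nu D_n/2$ tends to that of $\mathcal E$ in total variation, uniformly in $n$.*

*(ii) $f_n\le\sqrt{n/(4\pi)}$, and both $f_n(v)$ and $f_n^*(v)$ are at most $C\sqrt n\,e^{-\sqrt n|v|/4}$. Consequently, $\Pr\{|G_n|\ge v\}$ and $\Pr\{|Y_n|\ge v\}$ are at most $Ce^{-\sqrt n\,v/4}$ for $v\ge0$.*

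*(iii) As $n\to\infty$, the densities and distribution functions of $\lambda_nG_n$ and $\lambda_nY_n$ converge uniformly to $\phi$ and $\Phi$. The convergence is also uniform in $\alpha$.*

**Proof.** The factor $(1-e^{-a_n-v})^{-1/2}$ decreases in $v$ and tends uniformly to $1$ as $a_n\to\infty$. This proves (i).

We have
$$f_n(v)=c_n\exp\Big(-\frac n2(e^v-1-v)\Big),\qquad c_n=\frac{(n/2)^{n/2}e^{-n/2}}{\Gamma(n/2)}.$$
Stirling's formula gives $c_n\le\sqrt{n/(4\pi)}$, with ratio tending to $1$. The inequality $e^v-1-v\ge\min\{v^2,|v|\}/e$ gives the exponential bound for $f_n$. The bound passes to $f_n^*(v)=\mathbb E f_n(v+D_n)$, because (i) and $\sqrt n/(2\nu)\le1/\sqrt2$ imply
$$\mathbb E\big[(1+nD_n)e^{\sqrt nD_n/4}\big]\le C.\tag{5}$$

Taylor's formula and (ii) prove (iii) for $G_n$. The statement for $Y_n$ follows since $\mathbb E[\lambda_nD_n]\le2\lambda_n/\nu\to0$. $\square$

### A.3 Earlier Stages

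By (3),
$$J_{k,n}:=\ln\frac{h_k^2}{h_n^2}=\beta_n-\beta_k+\ln\frac nk-\ln\frac{W_n}{W_k}.\tag{6}$$
Put $J_{n,n}=0$ and $R_n=\max_{n_1\le k\le n}(-J_{k,n})$.

**Lemma 3.**

*(i) $J_{k,n}\le2(\beta_n-\beta_k)$ and*
$$J_{k,n}\le\frac{2Lj}{\kappa\nu}+\frac{2L-z^2+3j}{\kappa}.$$
*If $k=n-1$, then also $J_{k,n}\le(2a_k+3)/\kappa$.*

*(ii) $\Pr\{J_n\ge(a_n-\sqrt{a_n})/\nu\}\to1$ as $a_n\to\infty$, uniformly in $n$ and the design.*

*(iii) $\mathbb ER_n\le C/n+Ce^{-z^2/32}$. The second term can be omitted if $n_1\ge17$.*

**Proof.** Since $W_n\ge W_k$, we have
$$J_{k,n}\le\beta_n-\beta_k+\ln(\nu/\kappa)\le a_k-a_n+3\ln(\nu/\kappa).$$
The three bounds in (i) now follow from parts (iii), (i) and (ii) of Lemma 1, respectively.

By Lemma 1(i), $\ln(W_n/W_k)$ is stochastically at most $2/\kappa$ times a sum of $j$ independent standard exponential variables. Since $\mathbb Ee^{\mathcal E/2}=2$,
$$\Pr\{\ln(W_n/W_k)>\sqrt{a_n}\,j/\kappa\}\le\big(2e^{-\sqrt{a_n}/4}\big)^j .$$
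The sum of these bounds over $j\ge1$ tends to $0$ as $a_n\to\infty$. Outside the exceptional events, (6) and Lemma 1(iii) give $J_{k,n}\ge(a_n-\sqrt{a_n})j/\kappa$ for every $k<n$. This proves (ii).

For (iii), realize $A_i$ as $\ln(W_{i+2}/W_{i+1})$. Then (6) and Lemma 1(iii) give
$$-J_{k,n}\le\sum_{i=\kappa}^{\nu-1}\big[A_i-\ln(1+2/i)\big]-\frac{a_nj}{2\kappa}.$$
Take $\theta=\kappa/8$. For $i\ge\kappa$, Lemma 1(i) yields
$$\ln\mathbb Ee^{\theta A_i}\le-\frac12\ln\Big(1-\frac{2\theta}{i-1/2}\Big)\le\frac\theta{3i/4-1/2}.$$
For $i\ge20$, this is at most $\theta[\ln(1+2/i)-1/(2i)]$. The indices $i<20$ contribute only a bounded factor. Therefore
$$\mathbb E(-J_{k,n})^+\le\theta^{-1}\mathbb Ee^{-\theta J_{k,n}}\le\frac C\kappa\Big(\frac\kappa\nu\Big)^{\kappa/16}e^{-a_nj/16}.$$
For $\kappa\ge\nu/2$, the right side is at most $(C/\nu)e^{-j/32}$. For $16\le\kappa<\nu/2$, it is at most $(C/\nu)2^{-\kappa/16}$. For $\kappa<\min\{16,\nu/2\}$, it is at most $Ce^{-z^2/32}$. Summing over $k$ proves (iii). $\square$

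### A.4 Summation over Stages

Put $u_n=n^{-1/2}e^{-\sqrt n|g_n|/8}$.

**Lemma 4.** *For all $r$, $\alpha$ and integers $M\ge2$, the following hold.*

*(i) $\sum_{M\le n<2M}\psi(a_n)u_n\le C$.*

*(ii) If $a_M\le a$, then $\sum_{n\ge M}u_n\le C_a$, where $C_a$ depends only on $a$.*

*(iii) If $n-1$ and $n$ are both stages and $a_{n-1}\le a$, then $p_n\le C_au_ne^{-\sqrt n|g_n|/8}$.*

**Proof.** By Lemma 1(iii), the intervals $[g_n,g_n+\psi(a_n)/n)$ are disjoint. Their lengths are at most $1/n$. The sum in (i) is therefore at most $C\sqrt M\int_{\mathbb R}e^{-\sqrt M|v|/8}dv\le C$.

In (ii), the terms with $|g_n|>1$ have a bounded sum. For $n>k\ge M$ we have $g_n-g_k\ge\psi(a)\ln(n/k)$. The indices with $|g_n|\le1$ thus meet at most $C_a$ dyadic blocks, and (i) applies to each block.

In (iii), Lemma 3(i) gives $J_n\le C_a/n$. Insert this and Lemma 2(ii) into (1). $\square$

## Appendix B. Proof of Theorem 1

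Let
$$G_n=\ln\frac{W_n+Z_n^2}n,\qquad A=\ln\Big(1+\frac{Z_n^2}{W_n}\Big),\qquad J_n=\min_{k\in\mathcal N,\ k<n}J_{k,n}.$$
By (6), $J_n$ depends only on the direction of $(V_1,\dots,V_\nu)$, so it is independent of $(W_n,Z_n)$. Also, $G_n$ and $A$ are independent, and $A$ has the law of $A_\nu$.

Student's interval misses at stage $n$ exactly when $A>a_n$, which has probability $\alpha$. An error of either kind at stage $n$ implies this event. Hence $p_n$ and $q_n$ are conditional probabilities given $A>a_n$. Under this condition, $G_n$, $D_n=A-a_n$ and $J_n$ have the joint law stated in the theorem.

By (3), $\ln h_n^2-\rho=G_n-D_n-g_n$. The event $\{\mathbf n=n\}$ equals $\{\ln h_n^2\le\rho<\ln h_n^2+J_n\}$, which proves (1).

Since $\overline X_n^2=e^{G_n}(1-e^{-A})$, the event $|\overline X_n|>r$ is the event $G_n>g_n-D_n'$, where
$$0\le D_n'=\ln\frac{1-e^{-a_n-D_n}}{1-e^{-a_n}}\le\frac{D_n}{e^{a_n}-1}.$$
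The last inequality holds by concavity. Intersecting this event with the one in (1) gives (2). $\square$

## Appendix C. Proof of Theorem 2

We first compare the late stages of any design with a fully sequential design.

**Lemma 5.** *Let $I_B^{(M)}$ be the factor $I_B$ of the design $\{M,M+1,\dots\}$. For every design $\mathcal N$,*
$$\sum_{n\in\mathcal N,\ n\ge M}q_n\le I_B^{(M)}.$$
*If $a_M\le a$, then $I_B^{(M)}\le C_a$.*

**Proof.** The event $\{\mathbf n=n\}$ is independent of $\overline X_n$, so $\alpha q_n=2\Phi(-r\sqrt n)\Pr\{\mathbf n=n\}$. Let $\mathbf n'$ be the sample number for $\{M,M+1,\dots\}$. On $\{\mathbf n\ge M\}$ we have $\mathbf n'\le\mathbf n$. The sum is therefore at most $\mathbb E[2\Phi(-r\sqrt{\mathbf n'})]/\alpha$. This is the factor $I_F$ of the fully sequential design, and so it is at most $I_B^{(M)}$. The last assertion follows from $p_M\le1$ and Lemma 4(ii), (iii). $\square$

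### C.1 Proof of Statement (I)

Since $I_F\le e^L$, we may assume that $L$ is large and $z^2\ge L$. Put $M=\lceil L\rceil+1$. Then $a_M\le2$, so the stages $n\ge M$ contribute at most $C$ by Lemma 5.

For $n<M$ we have $a_n\ge L/\nu\ge1$. Split the interval on the right side of (2) at $g_n$. Lemma 2 and (5) give
$$q_n\le\min\Big\{\frac{\sqrt n}{\sqrt\pi\,\nu},\ Cu_n\Big\}+\frac{Cu_n}{e^{a_n}-1}.\tag{7}$$
The last term equals $C\psi(a_n)u_n/a_n$, which is at most $C(n/L)\psi(a_n)u_n$. Applying Lemma 4(i) to each dyadic block shows that its sum over $n<M$ is bounded.

Finally, $\sqrt n/\nu=n^{-1/2}+O(n^{-3/2})$ and $n_\ell\ge2+d(\ell-1)$. Hence
$$\sum_{\ell\le s}\frac{\sqrt{n_\ell}}{\sqrt\pi\,(n_\ell-1)}\le2\sqrt{\frac s{\pi d}}+C.\qquad\square$$

### C.2 Proof of Statement (II)

Fix $\eta\in(0,1)$ and put $N=4(1+\eta)L/\ln L$. At most $N/d+1$ stages lie below $N$. By (I), they contribute at most $2\sqrt{N/(\pi d^2)}+C$.

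For $N\le n<M$, inequality (7) gives $q_n\le Cu_n\le Ce^{a_n}\psi(a_n)u_n$. By Lemmas 1(i) and 4(i), these stages contribute at most
$$Ce^{2L/(N-1)}\ln L=L^{1/(2+2\eta)+o(1)}=o\big(\sqrt{L/\ln L}\big).$$
The stages $n\ge M$ contribute at most $C$. Letting $\eta\downarrow0$ and combining with (I) proves the upper bound.

For the lower bound, take $r=1$ and $n_\ell=1+d\ell$. Consider the stages with
$$\ell\le s'=\min\{s,\ 4(1-\eta)L/(d\ln L)\}.$$
Uniformly over these stages, $a_n\ge(1-o(1))\ln L/(2-2\eta)$. Hence $a_n\to\infty$ and $0\le\sqrt n\,g_n\le2\sqrt n\,e^{-a_n}\to0$.

For fixed $B>0$, (2) gives
$$q_n\ge\Pr\{J_n>B/\nu\}\ \mathbb E[D_n;\,D_n\le B/\nu]\ \min_{g_n\le v\le g_n+B/\nu}f_n(v).$$
The first factor tends to $1$ by Lemma 3(ii). The second is $(2/\nu)(\mathbb E[\mathcal E;\mathcal E\le B/2]+o(1))$ by Lemma 2(i). The third is asymptotic to $\sqrt{n/(4\pi)}$ when also $n\to\infty$.

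Since $B$ is arbitrary, $q_n\ge(1-o(1))/\sqrt{\pi n}$ as $\min\{n,L\}\to\infty$ within this range. Summation yields $I_F\ge(2-o(1))\sqrt{s'/(\pi d)}$. Let $\eta\downarrow0$. $\square$

## Appendix D. Proof of Theorem 3

Two lemmas are required. The first controls the late stages of an arbitrary design. The second shows that skipping sample sizes cannot increase the leading constant.

**Lemma 6.** *For every design, every $r$, and every integer $M_0$ with $2\le M_0\le L$,*
$$\sum_{n\in\mathcal N,\ n\ge M_0}p_n\le CL/\sqrt{M_0}.$$

**Proof.** Put $\gamma_n=\rho+\beta_n=g_n-a_n$. Let $k<n$ be consecutive stages and let $\Delta=\gamma_n-\gamma_k$. By (1) and Lemma 3(i),
$$p_n\le\Pr\{g_n-2\Delta<Y_n\le g_n\}.\tag{8}$$
The conditional probability of a miss at stage $n$, given $W_k$, decreases in $W_k$. Conditioning on that miss therefore makes $W_k$ stochastically smaller. Since $\mathbf n=n$ requires $h_k>r$,
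$$p_n\le\Pr\{\ln(W_k/k)>\gamma_k\}\le\Pr\{G_k>\gamma_k\}.\tag{9}$$

Divide the indices into blocks $[M,2M)$ with $M=2^iM_0$, $i\ge0$. Fix a block, and let $\tau(v)$ be the distance from $v$ to $[-a_M,0]$. Suppose that $k$ and $n$ both lie in this block, and let $\tau_0$ be the minimum of $\tau$ on $[\gamma_k,\gamma_n]$. We claim that
$$p_n\le C\min\{1,\sqrt M\Delta\}\,e^{-\sqrt M\tau_0/4}.\tag{10}$$

If $\sqrt M\Delta\le1$, this follows from (8), Lemma 2(ii) and $|g_n|\ge\tau(\gamma_n)\ge\tau_0$. If $\sqrt M\Delta>1$, there are three cases.

- If $\gamma_n<-a_M$, then $g_n\le-\tau_0$. Use (8) and Lemma 2(ii).
- If $\gamma_k>0$, then $\gamma_k=\tau_0$. Use (9) and Lemma 2(ii).
- Otherwise $\tau_0=0$, and $p_n\le1$ suffices.

Since $\tau$ is $1$-Lipschitz, (10) implies
$$p_n\le C\sqrt M\int_{\gamma_k}^{\gamma_n}e^{-\sqrt M\tau(v)/4}\,dv.$$
These integration intervals do not overlap. Allowing $1$ for its first stage, the block contributes at most
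$$C(1+\sqrt M\,a_M)\le C(1+L/\sqrt M).\tag{11}$$
The blocks with $M<L+1$ thus contribute at most $CL/\sqrt{M_0}$ in total.

For $n\ge L+1$ we have $a_n\le2$. If $\gamma_n\le-3$, then $g_n\le-1$, so $p_n\le Ce^{-\sqrt n/4}$ by (1). If the preceding stage has $\gamma_k\ge1$, then $p_n\le Ce^{-\sqrt k/4}$ by (9). These terms have a bounded sum.

Of the remaining stages, at most one has $\gamma_n\ge1$, and the others have $-3<\gamma_n<1$. By Lemma 1(iii), $\gamma_n-\gamma_k\ge\ln(n/k)$, so the latter stages meet at most seven blocks. Apply (11) to those blocks. $\square$

For real $\xi$ and $v>0$, define
$$\Psi(\xi,v)=\sup_{x\ge1}\frac{\Phi(\xi)-\Phi(\xi-xv)}x .$$
Also put
$$H=\int_0^\infty\Big[\frac12-\Phi(-u^{-3/2})\Big]du=\int_0^\infty T^{-2/3}\phi(T)\,dT=\frac{2^{-1/3}\Gamma(1/6)}{2\sqrt\pi}.$$

**Lemma 7.** *For every real $\theta$,*
$$\int_0^\infty\Psi(\theta\sqrt u,u^{-3/2})\,du\le H.$$

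**Proof.** Write $\phi(w)=\int_0^\infty\mathbf 1\{|w|\le T\}\,T\phi(T)\,dT$. Then $\Psi\le\int_0^\infty\Psi_T\,T\phi(T)\,dT$, where
$$\Psi_T(\xi,v)=\sup_{x\ge1}\frac{\operatorname{length}\big([\xi-xv,\xi]\cap[-T,T]\big)}x .$$
Integration by parts gives $\int_0^\infty3T^{1/3}\,T\phi(T)\,dT=H$. It therefore suffices to prove, for all $\theta$ and $T$, that
$$\int_0^\infty\Psi_T(\theta\sqrt u,u^{-3/2})\,du\le3T^{1/3}.$$
Rescaling $u$ by $T^{-2/3}$ reduces this to $T=1$, with a different $\theta$.

Clearly $\Psi_1(\xi,v)\le\min\{v,2,(1+\xi)^+\}$. For $\xi>1$, the intersection has length at most $\min\{2,(xv-\xi+1)^+\}\le2xv/(1+\xi)$, so $\Psi_1(\xi,v)\le2v/(1+\xi)$.

If $\theta\le0$, the integral is at most $\int_0^\infty\min\{1,u^{-3/2}\}\,du=3$.

If $\theta>0$, the part over $(0,1)$ is at most
$$\min\Big\{\int_0^1(1+\theta\sqrt u)\,du,\ \int_0^1\min\{2,u^{-3/2}\}\,du\Big\}\le\min\Big\{1+\frac{2\theta}3,\ 1.78\Big\}.$$
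The part over $(1,\infty)$ is at most the decreasing function
$$Q(\theta)=\int_1^\infty\frac2{w^2}\min\Big\{1,\frac2{1+\theta w}\Big\}dw=\begin{cases}2-(4\ln2-2)\theta,&\theta\le1,\\[2pt]4-4\theta\ln(1+1/\theta),&\theta\ge1.\end{cases}$$
For $\theta\le1$, the total is less than $3$ because $4\ln2-2>2/3$. For $1\le\theta\le9/8$, it is at most $1.75+Q(1)<2.98$. For $\theta\ge9/8$, it is at most $1.78+Q(9/8)<2.92$. $\square$

### D.1 Proof of Statement (I)

Put $\Lambda=(2L^2)^{1/3}$ and fix $\eta\in(0,1)$. The stages below $\eta\Lambda$ contribute at most $\eta\Lambda$. By Lemma 6, those above $\Lambda/\eta$ contribute at most $C\sqrt\eta\,\Lambda$ when $\alpha$ is small.

For a stage $n\in[\eta\Lambda,\Lambda/\eta]$, put $u=n/\Lambda$ and $\theta=\rho\sqrt{\Lambda/2}$. In this range $a_n$ has order $L^{1/3}$. Hence
$$\lambda_ng_n=\theta\sqrt u+o(1),\qquad\lambda_n\frac{2L}{n^2}=u^{-3/2}.\tag{12}$$
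Here and in the rest of this subsection, the error terms are uniform in the stage, the design and $r$.

Discard the first stage in this range, and every stage whose distance $j$ from its predecessor exceeds $L^{1/6}$. This removes $O(\sqrt L)=o(\Lambda)$ terms, each at most $1$. For the other stages, Lemma 3(i) gives $\lambda_nJ_n\le ju^{-3/2}+o(1)$. By (1), (12) and Lemma 2(iii),
$$p_n\le\Phi(\theta\sqrt u)-\Phi(\theta\sqrt u-ju^{-3/2})+o(1)\le j\,\Psi(\theta\sqrt u,u^{-3/2})+o(1).$$

The function $\Psi$ is Lipschitz. It tends to $0$ as $|\xi|\to\infty$, uniformly for bounded $v$. The functions $u\mapsto\Psi(\theta\sqrt u,u^{-3/2})$, $\theta\in\mathbb R$, are therefore equicontinuous on $[\eta,1/\eta]$.

The intervals $((n-j)/\Lambda,n/\Lambda]$ are disjoint and their lengths tend to $0$. By Lemma 7, the retained terms sum to at most $\Lambda H+o(\Lambda)$. Letting $\eta\downarrow0$ gives $K_B(\infty,\alpha)\le(1+o(1))\Lambda H$.

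Conversely, take $\mathcal N=\{2,3,\dots\}$ and $r=1$. In the same range of $n$, Lemmas 1(i) and 3(ii) give $\lambda_nJ_n\ge u^{-3/2}-o(1)$ with probability tending to $1$. Thus
$$p_n\ge\tfrac12-\Phi(-u^{-3/2})-o(1).$$
Summing and letting $\eta\downarrow0$ gives $I_B\ge(1-o(1))\Lambda H$. Finally, $\Lambda H=\Gamma(1/6)L^{2/3}/(2\sqrt\pi)$. $\square$

### D.2 Proof of Statements (II) and (III)

Suppose that $s=o(L^{2/3})$, so that $\omega=(Ls^{-3/2})^{1/2}\to\infty$. Take $\mathcal N=\{2,\dots,s+1\}$ and $\rho=\omega/\sqrt s$. For small $\alpha$, every stage has $a_n\ge L/s=\omega^2\sqrt s$, and hence $\rho\le g_n\le2\rho$.

By Lemma 3(ii), $J_n\ge a_n/(2s)\ge\omega\rho/2>3\rho$ with probability tending uniformly to $1$. It follows that
$$p_n\ge\Pr\{|Y_n|\le\rho\}-o(1)\ge1-Ce^{-\omega\sqrt{n/s}/4}-o(1).$$
The average of the exponential terms over the $s$ stages is at most $C\int_0^1e^{-\omega\sqrt u/4}du$, which tends to $0$. Together with $I_B\le s$, this proves (II).

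The upper bound in (III) follows from (I) and $K_B\le\min\{s,e^L\}$. For the lower bound, (II) implies that there is an $\eta>0$ such that $K_B(s,\alpha)\ge s/2$ whenever $s\le\eta L^{2/3}$. Moreover, $K_B$ is nondecreasing in $s$, and letting $r\to\infty$ shows that $K_B\ge1$. These facts give the lower bound. $\square$

## Appendix E. Proof of Theorem 4

The following lemma evaluates the contribution of the late stages. It is also used for Theorem 5.

**Lemma 8.** *Consider fully sequential designs along a sequence with $\alpha\to0$ and $r\to r_0\in[0,1)$. Assume that $r_0>0$ or that $n_1\ge17$ throughout. Define*
$$n_0=\min\{n\ge2:g_n\ge0\},\qquad\lambda=\lambda_{n_0},\qquad w_1=\lambda g_{n_1}.$$
*Then $n_0\to\infty$, and eventually $g_n\le-c$ for all $n<n_0/2$, where $c$ depends only on $r_0$. Moreover,*
$$\sum_{n>n_1,\ n\ge n_0/2}p_n=\frac{1-\Phi(w_1)}{1-r_0^2}+o(1).$$
*If $n_1\to\infty$, then also $p_{n_1}=\Phi(w_1)+o(1)$.*

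**Proof.** Constants in this proof may depend on $r_0$. The condition $g_n\ge0$ means $a_n\le-\ln(1-r^2)$. By Lemma 1(i),
$$n_0\sim\frac{2L}{-\ln(1-r^2)}\to\infty,$$
and $a_{n-1}$ is bounded for $n\ge n_0/2$. Lemma 1(iii) then gives
$$c/n\le g_n-g_{n-1}\le C/n\qquad(n\ge n_0/2).\tag{13}$$
Since $g_n$ increases and $g_{n_0-1}<0$, we obtain $g_n\le-c$ for $n<n_0/2$.

Fix $B>0$. By Lemma 4(ii), (iii), the terms of the sum with $|\lambda g_n|>B$ contribute at most $Ce^{-B/8}$.

Let $\mathcal W=\{n:|\lambda g_n|\le B\}$. By (13), its elements are $n_0+O(\sqrt{n_0})$, and the points $\lambda g_n$ fill $[-B,B]$ with mesh tending to $0$. Uniformly on $\mathcal W$, we have $e^{a_n}\to(1-r_0^2)^{-1}$. For $n\in\mathcal W$ with $n>n_1$, Lemma 3(i) gives $J_n\le C/n$. Hence, by Lemma 2(iii),
$$p_n=\mathbb E\int_{g_n-J_n^+}^{g_n}f_n^*(v)\,dv=\big(\phi(\lambda g_n)+o(1)\big)\,\lambda\,\mathbb EJ_n^+.\tag{14}$$

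The expectations in (14) telescope. In the original, unconditioned model, put
$$m_n=\min_{n_1\le k\le n}\ln h_k^2=\ln h_n^2-R_n.$$
Then $J_n^+$ has the law of $m_{n-1}-m_n$. Also, $\mathbb E\ln(W_n/n)=O(1/n)$. By Lemma 3(iii), $\mathbb ER_n=O(1/n)$ for $n\sim n_0$, since either $n_1\ge17$ or $n_0=O(L)$. Thus $\mathbb Em_n=-\beta_n+O(1/n)$.

By (4), uniformly over $n_1\le k<n$ with $k+1,n\in\mathcal W$,
$$\lambda\sum_{i=k+1}^n\mathbb EJ_i^+=\lambda(\beta_n-\beta_k)+o(1)=\frac{\lambda g_n-\lambda g_k}{1-r_0^2}+o(1).$$
Summation by parts now shows that the terms (14) add up to
$$\frac1{1-r_0^2}\int_{[-B,B]\cap(w_1,\infty)}\phi(w)\,dw+o(1).$$
Letting $B\to\infty$ proves the formula for the sum.

If $n_1\to\infty$, then $p_{n_1}=\Phi(\lambda_{n_1}g_{n_1})+o(1)$. Along a subsequence on which $w_1$ is bounded, (13) gives $n_1\sim n_0$. Along a subsequence on which $w_1\to\pm\infty$, the number $\lambda_{n_1}g_{n_1}$ has the same limit, because either $n_1\ge n_0/2$ or $g_{n_1}\le-c$. In both cases $p_{n_1}=\Phi(w_1)+o(1)$. $\square$

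### E.1 Proof of Statement (I)

Apply Lemma 8 with $n_1=2$, so that $w_1\to-\infty$. The stages $n\ge n_0/2$ contribute $(1-r^2)^{-1}+o(1)$.

For $n<n_0/2$ we have $p_n\le\Pr\{Y_n\le-c\}\le Ce^{-c\sqrt n/4}$, which is summable. For each fixed $n$, we have $a_n\to\infty$ and $g_n\to\rho$, and $J_n\to\infty$ in probability by Lemma 3(ii). By Lemma 2(i),
$$p_n\to\Pr\{G_n-2\mathcal E/\nu\le\rho\}=\Pr\{\chi_n^2U^{2/\nu}\le nr^2\}.$$
Dominated convergence completes the proof. $\square$

### E.2 Proof of Statement (II)

Here $\rho>0$. Put $N=\sqrt{2L/\rho}=\sqrt{L/\ln r}$ and fix $\eta\in(0,1)$.

Uniformly for $n\le(1-\eta)N$, we have $g_n\to\rho$. By Lemma 3(ii), $J_n\ge(1+\eta)\rho$ with probability tending uniformly to $1$ in this range. Hence $p_n\ge\Pr\{|Y_n|\le\eta\rho/2\}-o(1)$. By Lemma 2(ii), these stages contribute at least $(1-\eta-o(1))N$.

For $n\ge(1+\eta)N$ and small $\alpha$, Lemma 3(i) gives $J_n\le\rho/(1+\eta)$. Since $g_n\ge\rho$, we have $p_n\le\Pr\{Y_n>\eta\rho/(1+\eta)\}$. These terms have a bounded sum, so $I_B\le(1+\eta)N+O(1)$. Let $\eta\downarrow0$. $\square$

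## Appendix F. Proof of Theorem 5

If $n_1\ge1+bL$, then $a_{n_1}\le2/b$. Statement (I) follows from Lemma 5. The same lemma reduces the assertion on $I_F$ in (II) to the assertion on $I_B$.

Under the hypotheses of (II), Lemma 1(i) gives $a_{n_1}\to2/b$. Along any sequence with $r\to r_0\in[0,1)$, Lemma 8 yields
$$I_B=\Phi(w_1)+\frac{1-\Phi(w_1)}{1-r_0^2}+o(1).\tag{15}$$
Indeed, the stages with $n_1<n<n_0/2$ contribute at most $C\sum_{n>n_1}e^{-c\sqrt n/4}=o(1)$.

For the lower bound, fix $r\in(0,1)$ with $(1-r^2)^{-1}<e^{2/b}$. Then $g_{n_1}$ has a negative limit, so $w_1\to-\infty$ and $I_B\to(1-r^2)^{-1}$. Taking the supremum over such $r$ gives $\liminf\sup_rI_B\ge e^{2/b}$ when $b<\infty$. When $b=\infty$, use $\sup_rI_B\ge1$, which follows by letting $r\to\infty$.

For the upper bound we may assume that $b>0$. It suffices to consider sequences with $r\to r_0\in[0,\infty]$.

If $r_0^2\le1-e^{-2/b}$, then (15) gives $I_B\le e^{2/b}+o(1)$.

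Otherwise there is a $c>0$ such that eventually $g_n\ge g_{n_1}\ge c$ for all $n\ge n_1$. Since $a_{n_1}$ is bounded, Lemma 4(iii) gives $\sum_{n>n_1}p_n\to0$. Hence $I_B\le1+o(1)\le e^{2/b}+o(1)$. $\square$

## References

[1] X. Chen, "A new framework of multistage estimation," arXiv:0809.1241.

[2] C. Stein, "A two-sample test for a linear hypothesis whose power is independent of the variance," *Ann. Math. Statist.*, vol. 16, pp. 243–258, 1945.

[3] W. D. Ray, "Sequential confidence intervals for the mean of a normal population with unknown variance," *J. Roy. Statist. Soc. Ser. B*, vol. 19, pp. 133–143, 1957.

[4] N. Starr, "The performance of a sequential procedure for the fixed-width interval estimation of the mean," *Ann. Math. Statist.*, vol. 37, pp. 36–50, 1966.

[5] Y. S. Chow and H. Robbins, "On the asymptotic theory of fixed-width sequential confidence intervals for the mean," *Ann. Math. Statist.*, vol. 36, pp. 457–462, 1965.

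[6] G. Simons, "On the cost of not knowing the variance when making a fixed-width confidence interval for the mean," *Ann. Math. Statist.*, vol. 39, pp. 1946–1952, 1968.

[7] M. Woodroofe, "Second order approximations for sequential point and interval estimation," *Ann. Statist.*, vol. 5, pp. 984–995, 1977.

[8] D. I. Singham and L. W. Schruben, "Finite-sample performance of absolute precision stopping rules," *INFORMS J. Comput.*, vol. 24, pp. 624–635, 2012.

[9] T. L. Lai, "On confidence sequences," *Ann. Statist.*, vol. 4, pp. 265–280, 1976.

[10] H. Wang and A. Ramdas, "Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance," arXiv:2310.03722.

[11] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*, SIAM, 1982.

[12] D. L. Wallace, "Bounds on normal approximations to Student's and the chi-square distributions," *Ann. Math. Statist.*, vol. 30, pp. 1121–1130, 1959.
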